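\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oint}{\mathcal{O}_{\mathrm{int}}}
\newcommand{\Oreg}{\mathcal{O}_{\mathrm{reg}}}
\newcommand{\Oval}{\mathcal{O}_{\mathrm{val}}}
\newcommand{\Oinx}{\mathcal{O}_{\mathrm{inx}}}
\newcommand{\dOpt}{\theta_{\mathrm{D}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}

\title{Solving SDP Completely with an Oracle\\ for Nondegenerate Instances}
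\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya proved that every semidefinite program (SDP) can be completely solved with an oracle that returns exact optimal solutions of all primal and dual strongly feasible SDPs. We show that a much weaker oracle is enough. It only has to accept instances whose primal and dual solutions are unique and strictly complementary, and it only has to return their optimal value. The reduction is deterministic, takes polynomially many arithmetic operations on arbitrary real data, and never submits a degenerate instance. If the oracle returns solutions and the data are integers, ten calls suffice. In that case the oracle may also be inexact: the status of the problem is still determined exactly, and the optimal value and solutions are obtained to any prescribed forward error. The proof shows that a flag of subspaces attached to the central path is a nonsingular zero of a small quadratic system, and that real data can hide only polynomially many widely separated scales.

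\medskip
\noindent\textbf{Keywords:} semidefinite programming, facial reduction, strict complementarity, nondegeneracy, inexact oracle.
\end{abstract}

\section{Introduction}
Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices and $\Sym^n_+$ the positive semidefinite cone. A linear map $\A:\Sym^n\to\R^m$, a vector $b\in\R^m$ and a matrix $c\in\Sym^n$ define the problems
\begin{align}
&\inf_x\ \ip{c}{x}\quad\text{subject to}\quad \A x=b,\ \ x\succeq0,\tag{SDP-P}\label{P}\\
&\sup_y\ \ip{b}{y}\quad\text{subject to}\quad c-\A^*y\succeq0.\tag{SDP-D}\label{D}
\end{align}
Louren\c{c}o, Muramatsu and Tsuchiya \cite[Theorem~25]{LMT} showed that \eqref{D} can be completely solved with $O(n)$ calls to an oracle $\Oint$. This oracle returns an exact optimal pair for any instance that is strongly feasible (satisfies Slater's condition) on both sides.

That is still a demanding oracle. A strongly feasible instance may have many optimal solutions, none of them strictly complementary, and its solution set may jump under arbitrarily small perturbations. The algorithm of \cite{LMT} relies on exact answers in such cases. For example, when its basic auxiliary problem has value zero, every normalized reducing direction is optimal. The effect of inexact answers is left open in \cite[Sections~1.3 and~7]{LMT}. Our main result is the following.
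\begin{quote}
\emph{Every SDP with real data can be completely solved with polynomially many arithmetic operations and calls to an oracle that only returns optimal values, and only accepts instances whose solutions are unique and strictly complementary.}
\end{quote}

\subsection{Background and previous works}
\begin{itemize}
\item \emph{Nondegeneracy.} Under strict complementarity, uniqueness of the primal and dual solutions is equivalent to primal and dual nondegeneracy \cite{AHO97}. The optimality conditions then have a nonsingular Jacobian, which is the usual hypothesis for fast local convergence of interior point methods \cite{AHO98}.
\item \emph{Reductions to strongly feasible problems.} The self-dual embeddings of \cite{KTR,PFA} require optimal solutions of maximal rank, a requirement that \cite{LMT} removed. Elliott, Ickstadt, Theobald and Tsigaridas \cite{EITT} reduce SDP to a semidefinite game under a constraint qualification. Meiburg \cite[Proposition~1]{Mei} reduces rational SDP feasibility to strict feasibility. These reductions do not ensure unique, strictly complementary solutions.
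\item \emph{Central paths.} Sremac, Woerdeman and Wolkowicz \cite{SWW17} obtain a relative interior point of a spectrahedron as the limit of a log-determinant path. In \cite{SWW21} they relate the decay rates of eigenvalues along such paths to the singularity degree. We use a variant of their path.
\item \emph{Algebraic approaches.} Henrion, Naldi and Safey El Din \cite{HNS} treat degenerate feasible sets by a symbolic homotopy, at a cost that is polynomial when $n$ or $m$ is fixed. Kolmogorov, Naldi and Zapata \cite{KNZ} turn a good approximation of a solution of maximal rank into a polynomial system with an isolated real solution.
\end{itemize}

\subsection{Summary and contributions of this work}
We write $\dOpt$ for the optimal value of \eqref{D}. An infeasible \eqref{D} is \emph{weakly infeasible} if $c+\range\A^*$ has distance zero from $\Sym^n_+$, and \emph{strongly infeasible} otherwise.

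\begin{definition}[{Completely solving \eqref{D}, \cite[Definition~1]{LMT}}]\label{def:solve}
Given $\A,b,c$ and $\epsilon>0$, an algorithm \emph{completely solves} \eqref{D} if it finds which of the following five statuses holds and returns the indicated output.
\begin{enumerate}[$(a)$]
\item Strongly infeasible.
\item Weakly infeasible: some $y$ with $\operatorname{dist}(c-\A^*y,\Sym^n_+)\le\epsilon$.
\item Unbounded: a feasible $y$.
\item Finite and attained: $\dOpt$ and an optimal $y$.
\item Finite and unattained: $\dOpt$ and a feasible $y$ with $\ip by\ge\dOpt-\epsilon$.
\end{enumerate}
\end{definition}

\begin{definition}[Regular instances]
An instance is \emph{regular} if \eqref{P} and \eqref{D} have unique optimal solutions $x^*$ and $y^*$, and $s^*=c-\A^*y^*$ satisfies $x^*s^*=0$ and $x^*+s^*\succ0$.
\end{definition}

We consider three oracles. Each may be called on regular instances only.
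\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\Oreg$ returns $(x^*,y^*)$.

$\Oval$ returns only the number $\ip b{y^*}$.

$\Oinx$ also receives $\eta>0$ and returns an arbitrary \emph{$\eta$-solution}, that is, a pair $(x,y)$ with
\[
x\succeq-\eta I,\quad c-\A^*y\succeq-\eta I,\quad \norm{\A x-b}\le\eta,\quad |\ip cx-\ip by|\le\eta .
\]
\end{minipage}}
\end{center}
Regular instances are strongly feasible on both sides, so $\Oint$ implements all three.

An \emph{operation} is an addition, subtraction, multiplication, division or sign test on real numbers \cite{BSS}. The input consists of the entries of $\A,b,c$ and the number $1/\epsilon$. Any of these that are integers may be declared as such, although no declaration is required. We put
\begin{equation}\label{eq:kh}
\begin{aligned}
k&=\min\{\text{number of undeclared entries},\ (2n+1)^4\},\\
h&=2+\text{sum of the absolute values of the declared entries}.
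\end{aligned}
\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item Any \eqref{D} can be completely solved with $\mathrm{poly}(n,m)$ operations and at most $10(k+1)$ calls to $\Oreg$. For integer input, ten calls to $\Oreg$ thus replace $O(n)$ calls to $\Oint$. See Theorem~\ref{thm:main}.
\item For arbitrary real input, the same can be done with $\mathrm{poly}(n)$ calls to $\Oval$. This is also part of Theorem~\ref{thm:main}.
\item For integer input, ten calls to $\Oinx$ give the exact status, and give the numerical output to any prescribed accuracy. This answers the question on inexact oracles in \cite{LMT} for such input. See Theorem~\ref{thm:inexact}.
\end{enumerate}

\subsection{Limitations of this work}
When no entry is declared, we make $O(n^4)$ calls to $\Oreg$, whereas \cite{LMT} makes $O(n)$ calls to the stronger oracle. Our queries have polynomial size but are larger than those of \cite{LMT}, and we do not treat general convex cones. Our algorithms also use doubly exponentially small numbers, with exponents that come from quantifier elimination. They are therefore not practical, and they give no polynomial bound on bit complexity.

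\subsection{Structure of this paper}
Section~\ref{sec:pre} contains preliminaries. Section~\ref{sec:fr} finds a matrix of maximal rank in a linear section of $\Sym^n_+$, provided that two parameters are small enough, and Section~\ref{sec:scales} shows how to choose them. Section~\ref{sec:comp} proves the main theorems. Sections~\ref{sec:other} and~\ref{sec:conc} discuss related ideas and open questions.

\section{Preliminary discussion}\label{sec:pre}
We use the trace inner product and its norm $\norm\cdot$. All projectors are orthogonal. For a vector $v$, the vector $v^2$ is its entrywise square. In a convex subset of $\Sym^n_+$, the range of an element of maximal rank contains the range of every other element.

\subsection{Regular instances}
For a regular instance $\A^*$ is injective, since an element of its kernel could be added to $y^*$. Both sides are strongly feasible. Otherwise, by \cite[Lemma~7]{LMT}, there would be $x\ne0$ with $x\succeq0$, $\A x=0$, $\ip cx\le0$, or $y\ne0$ with $-\A^*y\succeq0$, $\ip by\ge0$. Adding it to $x^*$ or $y^*$ would contradict uniqueness.

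\begin{lemma}[A test for regularity]\label{lem:test}
Let $y^*$ be feasible for \eqref{D}, and let the columns of $V$ be a basis of $\ker(c-\A^*y^*)$. Suppose that $y^*$ is the only solution of $(c-\A^*y)V=0$. Suppose also that $\A(V\Lambda V^\top)=b$ has exactly one symmetric solution $\Lambda$, and that $\Lambda\succ0$. Then the instance is regular and $y^*$ is optimal.
\end{lemma}
\begin{proof}
The pair $(V\Lambda V^\top,y^*)$ is feasible and strictly complementary, hence optimal. By complementary slackness, every optimal $y$ satisfies $(c-\A^*y)V=0$, and every optimal $x$ has the form $V\Lambda'V^\top$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let a sequence of instances converge to a regular instance, and let $0\le\eta_j\to0$. If $(x_j,y_j)$ is an $\eta_j$-solution of the $j$th instance, then $(x_j,y_j)\to(x^*,y^*)$. Moreover, the $j$th instance is regular for large $j$.
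\end{lemma}
\begin{proof}
If the pairs were unbounded, normalizing them would give a limit $(x,y)\ne0$ with $x\succeq0$, $-\A^*y\succeq0$, $\A x=0$ and $\ip cx=\ip by$. Then $(x^*+x,y^*+y)$ would be a second optimal pair. So the pairs are bounded, and their only possible limit point is $(x^*,y^*)$.

Strong feasibility and surjectivity of $\A$ persist for large $j$, so optimal pairs exist and have zero gap. By the first part they form a compact convex set, and all satisfy $x+s\succ0$, where $s$ is the slack of $y$. Let $(x,y)$ be an extreme point of this set and $(x',y')$ any point of it. By complementarity, $\range x'\subseteq\range x$ and $\range s'\subseteq\range s$. Hence $(x,y)\pm t(x-x',y-y')$ is optimal for small $t>0$, which forces $(x',y')=(x,y)$.
\end{proof}

\subsection{Sufficiently small parameters}
A statement \emph{holds for $\delta_1\gg\dots\gg\delta_p$} if it holds for all sufficiently small positive $\delta_1,\dots,\delta_p$, where the threshold for each $\delta_j$ may depend on $\delta_1,\dots,\delta_{j-1}$. A tuple in a real closed field is \emph{$K$-separated} if
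\[
0<\delta_j\le\delta_{j-1}^K\quad(j=1,\dots,p),\qquad\text{where }\delta_0=1/h .
\]

We call a family of first-order formulas over ordered fields \emph{short} if the number of quantifier blocks is bounded, the numbers of variables and polynomials and the degrees are at most $\mathrm{poly}(n,m)$, and the coefficients are integers of absolute value at most $h^{\mathrm{poly}(n,m)}$. A conjunction of polynomially many such formulas is short, because their blocks can be merged.

We use quantifier elimination in the following form \cite[Theorem~14.16]{BPR}. Consider a formula with $p$ free variables, blocks of sizes $k_1,\dots,k_\omega$, and integer polynomials of degree at most $d$ and bit size at most $\tau$. Over real closed fields it is equivalent to a quantifier-free formula whose integer polynomials have degree at most $d^{O(k_1)\cdots O(k_\omega)}$ and bit size at most $\tau d^{O(k_1)\cdots O(k_\omega)O(p)}$.

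\begin{lemma}\label{lem:sep}
For a short formula $\varphi(\delta_1,\dots,\delta_p)$ there is $K=2^{\mathrm{poly}(n,m)}$ such that $\varphi$ has the same truth value at all $K$-separated tuples of all real closed fields. Here $K$ depends only on the polynomial bounds and the number of blocks. In particular, if $\varphi$ holds for $\delta_1\gg\dots\gg\delta_p$, then it holds at all $K$-separated tuples.
\end{lemma}
\begin{proof}
After quantifier elimination, each polynomial has degree at most $\kappa=2^{\mathrm{poly}(n,m)}$, and the absolute values of its coefficients sum to at most $h^\kappa$. Let $K\ge2\kappa+1$. In a nonzero such polynomial, choose the monomial $\delta^\alpha$ with $(\alpha_p,\dots,\alpha_1)$ lexicographically least. Let $\delta^\beta$ be another of its monomials, and let $j$ be the last index with $\beta_j\ne\alpha_j$. At a $K$-separated tuple,
\[
\delta^\beta/\delta^\alpha\le\delta_j\,\delta_{j-1}^{-\kappa}\le h^{-\kappa-1}.
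\]
So the polynomial has the sign of the coefficient of $\delta^\alpha$. For the last assertion, choose one real $K$-separated tuple below the successive thresholds.
\end{proof}

We always take $K$ to be a power of two, so that a $K$th power costs $\mathrm{poly}(n,m)$ squarings.

\section{Facial reduction with $\Oreg$}\label{sec:fr}
Let $L\subseteq\Sym^n$ be a subspace and $L^\perp$ its orthogonal complement in $\Sym^n$. We represent $L$ by the projector $\Pi$ of $\R^{n\times n}$ onto $L$. Our goal is a matrix of maximal rank in $L\cap\Sym^n_+$, which determines the minimal face containing this cone.

For $\mu\in(0,1]$, the function $\tr X-\log\det X$ has a unique minimizer $X(\mu)$ among the positive definite matrices in $\mu I+L$. It is characterized by
\begin{equation}\label{eq:path}
X(\mu)\succ0,\qquad X(\mu)-\mu I\in L,\qquad X(\mu)^{-1}-I\in L^\perp .
\end{equation}
Orthogonality gives
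\[
\ip{X(\mu')}{X(\mu)^{-1}}=\tr X(\mu')+\mu'\tr X(\mu)^{-1}-n\mu'.
\]
For $\mu'=\mu$ this yields $\tr X(\mu)+\mu\tr X(\mu)^{-1}\le2n$. For $\mu'\le\mu$ the right-hand side of the display is then at most $4n$. Therefore
\begin{equation}\label{eq:bounds}
\tfrac{\mu}{2n}I\preceq X(\mu)\preceq2nI,\qquad X(\mu')\preceq4n\,X(\mu)\quad(0<\mu'\le\mu\le1).
\end{equation}
By these bounds and uniqueness, $X(\mu)$ depends continuously on $\Pi$ for fixed $\mu$.

\subsection{Two regular auxiliary problems}
We submit only two kinds of problems to the oracles. Each takes the form \eqref{D} after choosing coordinates for its variables, negating the objective and dropping a known constant.

\begin{lemma}[Computing a point of the path]\label{lem:aux1}
Let $\Delta\in\Sym^n$ satisfy $\norm\Delta\le1/(4n)$. The problem
\begin{equation}\label{Q1}\tag{$Q_1$}
\begin{aligned}
\inf_{X,Z}\quad&\ip{I+\Delta}{X}+\mu\tr Z\\
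\text{subject to}\quad&X\in\mu I+L,\quad Z\in I+L^\perp,\quad\begin{pmatrix}X&I\\I&Z\end{pmatrix}\succeq0
\end{aligned}
\end{equation}
is regular, and its solution is $(X(\mu),X(\mu)^{-1})$. Thus $X(\mu)$ is found with one call to $\Oreg$, or with $1+n(n+1)/2$ calls to $\Oval$.
\end{lemma}
\begin{proof}
Write $W=X(\mu)$. The point $(W,W^{-1})$ is feasible, and the kernel of its slack has the basis $V=\binom{I}{-W}$. The slack of $(X,Z)$ annihilates $V$ only if $X=W$ and $ZW=I$. The primal equations for $V\Lambda V^\top$ are
\[
\Lambda-I-\Delta\in L^\perp,\qquad W\Lambda W-\mu I\in L .
\]
Substitute $\Lambda=W^{-1/2}(I+M)W^{-1/2}$ and put $L_W=W^{-1/2}LW^{-1/2}$. By \eqref{eq:path}, the equations become
\[
M-W^{1/2}\Delta W^{1/2}\in L_W^\perp,\qquad M\in L_W .
\]
Their only solution is the projection of $W^{1/2}\Delta W^{1/2}$ onto $L_W$. It has $\norm M\le2n\norm\Delta\le1/2$, so $\Lambda\succ0$ and Lemma~\ref{lem:test} applies.

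The optimal values for $\Delta$ and for $0$ differ by $\ip\Delta W$. Letting $\Delta$ run through a scaled basis of $\Sym^n$ determines $W$.
\end{proof}

\begin{lemma}[Computing a fixed point]\label{lem:aux2}
Let $v_0\in\R^N$, $G\in\R^{N\times N}$ and $\Gamma=1+\sum_{i,j}|G_{ij}|$, and suppose that
\begin{equation}\label{eq:small}
32\,\Gamma\norm{v_0}_\infty\le1 .
\end{equation}
Then $v\mapsto v_0+Gv^2$ is a $\frac18$-contraction of the ball $\norm v_\infty\le1/(16\Gamma)$. Let $v^*$ be its fixed point. For every $\omega\in[1,2]^N$, the problem
\begin{equation}\label{Q2}\tag{$Q_2$}
\inf_{U\in\Sym^N}\ \ip\omega{\diag U}\quad\text{subject to}\quad
\begin{pmatrix}U&\Diag v\\ \Diag v&I\end{pmatrix}\succeq0,
\end{equation}
where $v$ stands for $v_0+G\diag U$, is regular, and its solution is $\Diag((v^*)^2)$. Thus $v^*$ is found with one call to $\Oreg$, or with $N+1$ calls to $\Oval$.
\end{lemma}
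\begin{proof}
On the ball, the map has norm at most $1/(32\Gamma)+1/(256\Gamma)$ and Lipschitz constant at most $2\Gamma/(16\Gamma)=1/8$.

The matrix $U^*=\Diag((v^*)^2)$ is feasible, with $v=v^*$, and the kernel of its slack has the basis $V=\binom{I}{-\Diag v^*}$. A slack annihilates $V$ only if $v=v^*$ and $U=U^*$. The primal equations for $V\Lambda V^\top$ say that $\Lambda=\Diag\lambda$ is diagonal and
\[
\lambda=\omega+2G^\top\Diag(v^*)\lambda .
\]
The matrix $2G^\top\Diag(v^*)$ has $\infty$-norm at most $1/8$. So $\lambda$ is unique, $\norm\lambda_\infty\le16/7$, and $\lambda_i\ge1-2/7>0$ for all $i$. Lemma~\ref{lem:test} applies.

The optimal value is $\ip\omega{(v^*)^2}$. We take $\omega=(1,\dots,1)$ and then raise one coordinate at a time. This gives $(v^*)^2$, and hence $v^*=v_0+G(v^*)^2$.
\end{proof}

\subsection{The flag of the central path}\label{sec:flag}

\begin{lemma}\label{lem:flag}
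There are weights $0\le w_1<\dots<w_r\le\frac12$ and nonzero, mutually orthogonal projectors $P_1,\dots,P_r$ with sum $I$ such that, for $D(\mu)=\sum_i\mu^{w_i}P_i$,
\[
\hat X(\mu):=D(\mu)^{-1}X(\mu)D(\mu)^{-1}
\]
converges to a positive definite matrix $\hat X$ as $\mu\downarrow0$.
\end{lemma}
\begin{proof}
For $u\ne0$, the function $u^\top X(\mu)u$ is positive and semialgebraic. It is therefore asymptotic to a positive multiple of a power $\mu^{2w(u)}$, and $0\le w(u)\le\frac12$ by \eqref{eq:bounds}. The sets $N_w=\{u\mid u^\top X(\mu)u=O(\mu^{2w})\}$ are nested subspaces, so $w(u)$ takes finitely many values $w_1<\dots<w_r$. Let $P_i$ project onto $N_{w_i}\cap N_{w_{i+1}}^\perp$, where $N_{w_{r+1}}=\{0\}$. Then $w(u)=w_i$ for all nonzero $u\in\range P_i$.

The matrix $\hat X(\mu)$ is positive definite with bounded diagonal blocks, so it is bounded. Being semialgebraic, it has a limit $\hat X\succeq0$, and $u^\top\hat Xu>0$ for all nonzero $u\in\range P_i$.

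Let $t\in(0,1]$. Rescaling $X(t\mu)\preceq4nX(\mu)$ by $D(\mu)^{-1}$ and letting $\mu\downarrow0$ gives $D(t)\hat XD(t)\preceq4n\hat X$. If $\hat Xu=0$, it follows that $\sum_it^{w_i}\hat XP_iu=0$ for all $t\in(0,1]$. Hence $\hat XP_iu=0$, and so $P_iu=0$, for every $i$.
\end{proof}

For $t\in\R$ and $Y\in\R^{n\times n}$, define
\[
\pi_t(Y)=\sum_{w_i+w_j=t}P_iYP_j,\qquad F_t=\bigoplus_{t'\le t}\range\pi_{t'},\qquad \hat L=\bigoplus_t\pi_t(L\cap F_t).
\]
Let $T$ be the set of sums $w_i+w_j$. Let $P_{(w)}$ be $P_i$ if $w=w_i$, and $0$ if $w$ is not a weight. The key fact is item $(iii)$ below: no infinitesimal rotation of the flag preserves all the intersections $L\cap F_t$.

\begin{proposition}[Rigidity of the flag]\label{prop:rigid}
The following hold.
\begin{enumerate}[$(i)$]
\item $X(\mu)$ converges to $P_{(0)}\hat XP_{(0)}$, and this matrix lies in $L$.
\item If $t>0$, $Y\in L\cap F_t$ and $\pi_t(Y)\succeq0$, then $\pi_t(Y)=0$.
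\item Let $\Omega$ be skew-symmetric, and suppose that $\Omega Y+Y\Omega^\top\in L+F_t$ for all $t\in T$ and $Y\in L\cap F_t$. Then $\Omega$ commutes with every $P_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item $(i)$ follows from $D(\mu)\to P_{(0)}$ and \eqref{eq:path}.

Write $D=D(\mu)$. For $Y\in F_t$ we have $\mu^tD^{-1}YD^{-1}\to\pi_t(Y)$. Applied to a basis of $L$ adapted to the chain $(L\cap F_t)_{t\in T}$, this gives bases of $D^{-1}LD^{-1}$ that converge to a basis of $\hat L$. Hence $D^{-1}LD^{-1}\to\hat L$, and the orthogonal complements $DL^\perp D$ converge to $\hat L^\perp$. By \eqref{eq:path},
\[
\hat X(\mu)-\mu D^{-2}\in D^{-1}LD^{-1},\qquad \hat X(\mu)^{-1}-D^2\in DL^\perp D .
\]
In the limit,
\begin{equation}\label{eq:limit}
\hat X-P_{(1/2)}\in\hat L,\qquad \hat X^{-1}-P_{(0)}\in\hat L^\perp .
\end{equation}

$(ii)$ The matrix $\pi_t(Y)$ lies in $\hat L$ and is orthogonal to $P_{(0)}$. So $\ip{\hat X^{-1}}{\pi_t(Y)}=0$ by \eqref{eq:limit}, and $\hat X^{-1}\succ0$ gives $\pi_t(Y)=0$.

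$(iii)$ Suppose that $\Omega$ has a nonzero off-diagonal block. By skew-symmetry, the number $e=\max\{w_i-w_j\mid P_i\Omega P_j\ne0\}$ is positive. Put
\[
\Omega_0=\sum_{w_i-w_j=e}P_i\Omega P_j\ne0 .
\]
Let $t\in T$ and $Y\in L\cap F_t$, and write $\Omega Y+Y\Omega^\top=Y'+Y''$ with $Y'\in L$ and $Y''\in F_t$. Then $Y'\in L\cap F_{t+e}$, and
\[
\Omega_0\pi_t(Y)+\pi_t(Y)\Omega_0^\top=\pi_{t+e}(Y')\in\hat L .
\]
Thus $Y\mapsto\Omega_0Y+Y\Omega_0^\top$ preserves $\hat L$. So does $Y\mapsto gYg^\top$, where $g=\exp(\alpha\Omega_0)$ and $\alpha\in\R$.

All weights lie in $[0,\frac12]$, so $\Omega_0P_{(1/2)}=0$ and $P_{(0)}\Omega_0=0$. The first identity and \eqref{eq:limit} give $g\hat Xg^\top-\hat X\in\hat L$. The second shows that this matrix is orthogonal to $P_{(0)}$. By \eqref{eq:limit} it is then orthogonal to $\hat X^{-1}$, which means that
\[
\norm{\hat X^{-1/2}g\hat X^{1/2}}^2=n\qquad\text{for all }\alpha .
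\]
But $\Omega_0$ is nilpotent and nonzero, so $g$ is a nonconstant polynomial in $\alpha$ and cannot be bounded.
\end{proof}

\subsection{A nonsingular quadratic system}
The \emph{pattern} of $L$ consists of the number $r$ and the sets
\[
I_{pq}=\{(i,j)\mid w_i+w_j\le w_p+w_q\},\qquad 1\le p,q\le r .
\]
Given such index sets, consider unknown symmetric matrices $z=(P_i,S_{pq},R_{pq})$, of orders $n$, $n^2$ and $n^2$. Let $P_i\otimes P_j$ denote the map $Y\mapsto P_iYP_j$. We write $H(z;\Pi)=0$ for the quadratic system
\begin{equation}\label{eq:H}
\begin{gathered}
\sum_iP_i=I,\qquad P_i^2=P_i,\qquad P_iP_j=0\quad(i\ne j),\\
S_{pq}=\sum_{(i,j)\in I_{pq}}P_i\otimes P_j,\qquad R_{pq}=R_{pq}^2=\Pi R_{pq}=S_{pq}R_{pq}.
\end{gathered}
\end{equation}
For the pattern of $L$, it has the following solution $z^*$. The $P_i$ are those of Lemma~\ref{lem:flag}. With $t=w_p+w_q$, the matrix $S_{pq}$ projects onto $F_t$, and $R_{pq}$ projects onto $L\cap F_t$.

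\begin{proposition}\label{prop:system}
For the pattern of $L$, the following hold.
\begin{enumerate}[$(i)$]
\item The Jacobian of $H(\cdot\,;\Pi)$ at $z^*$ is injective.
\item Let $\Pi'$ project onto $L'\subseteq\Sym^n$, and let $H(z';\Pi')=0$ with $(z',\Pi')$ sufficiently close to $(z^*,\Pi)$. Then $P_i'Y=0$ for all $Y\in L'\cap\Sym^n_+$ and all $i$ with $w_i>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Let $\dot z=(\dot P_i,\dot S_{pq},\dot R_{pq})$ lie in the kernel, and put $\Omega=\sum_j\dot P_jP_j$. The linearized equations give $\dot P_j=\dot P_jP_j+P_j\dot P_j$ and $\sum_j\dot P_j=0$. Hence $\Omega+\Omega^\top=0$ and
\[
\dot P_i=\Omega P_i+P_i\Omega^\top=\Omega P_i-P_i\Omega .
\]
Fix $p,q$, drop these indices, and let $t=w_p+w_q$. With $\rho(Y)=\Omega Y+Y\Omega^\top$ we obtain
\[
\dot S=\rho S-S\rho,\qquad \dot R=\Pi\dot R,\qquad \dot R=\dot SR+S\dot R .
\]
For $Y\in L\cap F_t$ we have $RY=SY=Y$, and therefore
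\[
\rho(Y)=\dot RY+S\bigl(\rho(Y)-\dot RY\bigr)\in L+F_t .
\]
Proposition~\ref{prop:rigid}$(iii)$ now gives $\dot P_i=0$, so $\dot S=0$. Then $\range\dot R\subseteq L\cap F_t$, that is, $R\dot R=\dot R$. By symmetry $\dot RR=\dot R$ as well. Finally $\dot R=R\dot R+\dot RR=2\dot R$, so $\dot R=0$.

$(ii)$ Suppose that there are counterexamples $Y^j\in L^j\cap\Sym^n_+$ with $(z^j,\Pi^j)\to(z^*,\Pi)$. Define $\pi^j_t$ and $F^j_t$ from the projectors $P_i^j$ and the weights $w_i$.

By \eqref{eq:H}, $R^j_{pq}$ projects onto a subspace of $L^j\cap F^j_t$, where $t=w_p+w_q$. For large $j$ its rank is $\dim(L\cap F_t)$, and $\dim(L^j\cap F^j_t)\le\dim(L\cap F_t)$ by semicontinuity. So it projects onto all of $L^j\cap F_t^j$. This shows that $L^j\cap F^j_t\to L\cap F_t$ for every $t$.

Along a subsequence, the largest $i$ with $P^j_iY^j\ne0$ is constant, and $t=2w_i$ is positive. Then $Y^j\in F^j_t$, and $\pi_t^j(Y^j)=P^j_iY^jP^j_i$ is positive semidefinite and nonzero. Choose $t'<t$ with no element of $T$ in $(t',t)$. Subtract from $Y^j$ its projection onto $L^j\cap F^j_{t'}$, which does not change $\pi^j_t(Y^j)$, and normalize the result.

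A limit point $Y$ of these matrices has norm one, lies in $L\cap F_t$, is orthogonal to $L\cap F_{t'}$, and satisfies $\pi_t(Y)\succeq0$. By Proposition~\ref{prop:rigid}$(ii)$ we get $\pi_t(Y)=0$. So $Y\in L\cap F_{t'}$, a contradiction.
\end{proof}

\subsection{From one point of the path to an exact solution}
The next algorithm guesses the pattern and an approximation of $z^*$ from $X(\mu)$. It then solves a square system of linear combinations of the equations \eqref{eq:H}, and reports the residual $\gamma$ of the full system.

\begin{algorithm}[One trial]\label{alg:trial}
\emph{Input:} $\Pi$ and $\delta,\mu\in(0,1)$. \emph{Output:} $Y\in L\cap\Sym^n_+$ and $\gamma\ge0$. If a division or inversion below is undefined, or if \eqref{eq:small} fails in Step~4, return $(Y,\gamma)=(0,1)$.
\begin{enumerate}
\item Compute $\tilde X=X(\mu)$ by Lemma~\ref{lem:aux1}. The analysis allows any symmetric $\tilde X$ with $\norm{\tilde X-X(\mu)}\le\mu^2$.
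\item Write $\det(I+t\tilde X)=\sum_je_jt^j$ and put $\sigma_j=e_j/e_{j-1}$. Cut the list $\sigma_1,\dots,\sigma_n$ after each $j$ with $\sigma_{j+1}<\delta\sigma_j$. Let $\tau_1,\dots,\tau_r$ be the first entries of the pieces. Form $H$ with the sets $I_{pq}=\{(i,j)\mid\tau_i\tau_j\ge\delta\tau_p\tau_q\}$.
\item Put $Q_0=0$ and $Q_i=\tilde X(\tilde X+\delta^2\tau_iI)^{-1}$. Define $\tilde z$ by
\begin{gather*}
\tilde P_i=Q_i-Q_{i-1},\qquad \tilde S_{pq}=\sum_{(i,j)\in I_{pq}}\tilde P_i\otimes\tilde P_j,\\
\tilde R_{pq}=\delta\bigl(\delta I+(I-\Pi)+(I-\tilde S_{pq})^2\bigr)^{-1}.
\end{gather*}
\item Let $J$ be the Jacobian of $H(\cdot\,;\Pi)$ at $\tilde z$, and $J^+=(J^\top J)^{-1}J^\top$. Let $Bd$ be the vector of all sums $d_i+d_j$, $i\le j$, of coordinates of $d$. Their squares span the quadratic forms, so we can compute $\bar d$ and $C$ with
\[
J^+H(\tilde z+d;\Pi)=d-\bar d-C(Bd)^2\qquad\text{for all }d .
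\]
Apply Lemma~\ref{lem:aux2} to $v_0=B\bar d$ and $G=BC$, and set $z=\tilde z+\bar d+C(v^*)^2$.
\item Set $\gamma=\norm{H(z;\Pi)}^2$ and $Y=R_{11}\tilde X$, with $R_{11}$ taken from $z$. If $Y\notin L\cap\Sym^n_+$, replace $Y$ by $0$. Return $(Y,\gamma)$.
\end{enumerate}
\end{algorithm}

For all inputs, a trial takes $\mathrm{poly}(n)$ operations and at most two calls to $\Oreg$, and both calls are on regular instances.

\begin{proposition}[Local correctness of Algorithm~\ref{alg:trial}]\label{prop:trial}
Fix a projector $\Pi_0$ onto a subspace of $\Sym^n$. For $\delta\gg\mu$ and every $\nu>0$, there is a neighbourhood of $\Pi_0$ with the following property. Every run on a projector $\Pi$ in this neighbourhood returns $\gamma<\nu$, and if $\gamma=0$, then $Y$ has maximal rank in $L\cap\Sym^n_+$.
\end{proposition}
\begin{proof}
Let $X_0(\mu)$, $w_i$, $D$, $\hat X$ and $z^*=(P_i^*,S_{pq}^*,R_{pq}^*)$ belong to $\Pi_0$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on $\Pi_0$ only. After choosing $\delta$ and $\mu$, we take $\Pi$ so close to $\Pi_0$ that $\norm{\Pi-\Pi_0}\le\delta^2$ and $\norm{X(\mu)-X_0(\mu)}\le\mu^2$. Then $\norm{\tilde X-X_0(\mu)}\le2\mu^2$. Since $w_r\le\frac12$, the matrix $D^{-1}\tilde XD^{-1}$ tends to $\hat X$ as $\mu\downarrow0$, uniformly over these runs. In particular, $\tilde X$ lies between two constant positive multiples of $D^2$.

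\smallskip\noindent\textbf{Claim 1.} \emph{Step 2 finds the pattern of $\Pi_0$.}

The matrix $\tilde X$ has $\operatorname{rank}P_i^*$ eigenvalues of size $\Theta(\mu^{2w_i})$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ satisfy $\lambda_1\cdots\lambda_j\le e_j\le2^n\lambda_1\cdots\lambda_j$, so $\sigma_j=\Theta(\lambda_j)$. For $\delta\gg\mu$, a quantity of size $\Theta(\mu^\alpha)$ is at least $\delta$ exactly when $\alpha\le0$. Applying this to $\sigma_{j+1}/\sigma_j$, and then to $\tau_i\tau_j/(\tau_p\tau_q)$, proves the claim. Note that $\tau_i=\Theta(\mu^{2w_i})$.

\smallskip\noindent\textbf{Claim 2.} \emph{$\tilde z=z^*+O(\delta)$.}

Let $Q_i^\circ$ be the spectral projector of $\tilde X$ for the first $i$ groups of eigenvalues. For a unit vector $u$ in the range of $P^*_{i+1}+\dots+P^*_r$ we have $u^\top\tilde Xu=O(\mu^{2w_{i+1}})$, so $\norm{Q_i^\circ u}=O(\mu^{w_{i+1}-w_i})$. As the ranks agree, $Q_i^\circ\to P_1^*+\dots+P^*_i$ when $\mu\downarrow0$. Comparing eigenvalues gives $Q_i=Q_i^\circ+O(\delta^2)$ for $\delta\gg\mu$. Hence $\tilde P_i$ and $\tilde S_{pq}$ have errors $O(\delta^2)$.

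The matrices $\tilde M=(I-\Pi)+(I-\tilde S_{pq})^2$ and $M=(I-\Pi_0)+(I-S^*_{pq})$ are positive semidefinite and differ by $O(\delta^2)$. The kernel of $M$ is the range of $R^*_{pq}$. By the resolvent identity,
\[
\tilde R_{pq}=\delta(\delta I+\tilde M)^{-1}=\delta(\delta I+M)^{-1}+O(\delta)=R^*_{pq}+O(\delta).
\]

\noindent\textbf{Claim 3.} \emph{Step 4 succeeds, and $z=z^*+O(\norm{\Pi-\Pi_0})$.}

By Claim~2 and Proposition~\ref{prop:system}$(i)$, $J^+$ exists, and $J^+$, $C$ and $\Gamma$ are $O(1)$. Also $\bar d=-J^+H(\tilde z;\Pi)=O(\delta)$, so \eqref{eq:small} holds for small $\delta$. The vector $d^*=z^*-\tilde z$ is $O(\delta)$ and satisfies
\[
d^*-\bar d-C(Bd^*)^2=J^+H(z^*;\Pi)=O(\norm{\Pi-\Pi_0}).
\]
So $Bd^*$ lies in the ball of Lemma~\ref{lem:aux2}, and the contraction moves it by $O(\norm{\Pi-\Pi_0})$. Hence $v^*=Bd^*+O(\norm{\Pi-\Pi_0})$, and the display gives the claim.

\smallskip
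Claim~3 shows that $\gamma<\nu$ for $\Pi$ close to $\Pi_0$. Suppose that $\gamma=0$, so that Proposition~\ref{prop:system}$(ii)$ applies to $(z,\Pi)$. If $w_1>0$, then $L\cap\Sym^n_+=\{0\}$ and we are done.

If $w_1=0$, every element of $L\cap\Sym^n_+$ has its range in $\range P_1$, where $P_1$ is taken from $z$. By \eqref{eq:H}, the matrix $Y=R_{11}\tilde X$ lies in $L$ and equals $P_1YP_1$. By Proposition~\ref{prop:rigid}$(i)$, $\tilde X$ is close to $P_1^*\hat XP_1^*$, which $R^*_{11}$ fixes. So, for small $\mu$ and $\Pi$ close to $\Pi_0$, the matrix $Y+I-P_1$ is close to $P_1^*\hat XP_1^*+I-P_1^*\succ0$. Therefore $Y\succeq0$ and $\range Y=\range P_1$.
\end{proof}

\section{Finding the right scale}\label{sec:scales}
The thresholds in Proposition~\ref{prop:trial} depend on $\Pi_0$, and we have no uniform bound for them. A real input may be extremely close to a more degenerate one, and a trial may then find the pattern of that neighbour. When this leaves a nonzero residual, we restart with parameters far below it. The next proposition bounds the number of restarts.

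\begin{proposition}[There are few scales]\label{prop:scales}
Let $\mathcal G\subseteq[-1,1]^N$ be the zero set of finitely many integer polynomials. Let $\mathcal Y\subseteq\mathcal G$ and a family of sets $\mathcal B(\delta,\mu,\nu)\subseteq\mathcal G$ be defined by short formulas, and let $\dim\mathcal Y\le k\le\mathrm{poly}(n,m)$. Suppose that every point of $\mathcal G$ has, for $\delta\gg\mu\gg\nu$, a neighbourhood disjoint from $\mathcal B(\delta,\mu,\nu)$. Then there is $K=2^{\mathrm{poly}(n,m)}$ such that
\begin{equation}\label{eq:empty}
\mathcal Y\cap\bigcap_{i=0}^k\mathcal B(\delta_{3i+1},\delta_{3i+2},\delta_{3i+3})=\emptyset
\end{equation}
for every $K$-separated tuple $(\delta_1,\dots,\delta_{3k+3})$.
\end{proposition}
\begin{proof}
Statement \eqref{eq:empty} is a short formula in the $\delta_j$. By Lemma~\ref{lem:sep}, it is enough to prove it for one tuple, in some real closed field $\mathsf R$, that is $K$-separated for every $K$. Fields of iterated Puiseux series contain such tuples. For $0\le j\le3k+3$, put
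\begin{align*}
\mathsf O_j&=\{x\in\mathsf R\mid |x|\le\delta_j^{-\ell}\text{ for some }\ell\in\mathbb N\},\\
\mathfrak m_j&=\{x\in\mathsf R\mid |x|\le\delta_j^{\ell}\text{ for all }\ell\in\mathbb N\}.
\end{align*}
Then $\mathsf O_j$ is a ring and $\mathfrak m_j$ is the ideal of its nonunits. We use two facts about a field $E\subseteq\mathsf O_j$.
\begin{enumerate}[$(a)$]
\item The real closure of $E$ in $\mathsf R$ lies in $\mathsf O_j$. This follows from Cauchy's bound on roots.
\item The element $\delta_{j+1}$ is smaller than all positive elements of $E$, and $E(\delta_{j+1})\subseteq\mathsf O_{j+1}$. Indeed, $\delta_{j+1}\in\mathfrak m_j$, so the value at $\delta_{j+1}$ of a nonzero polynomial over $E$ is a power of $\delta_{j+1}$ times a unit of $\mathsf O_j$.
\end{enumerate}

Suppose that $a\in\mathsf R^N$ lies in the intersection in \eqref{eq:empty}, and let $\mathsf F$ be the real closure of $\mathbb Q(a)$ in $\mathsf R$. The set $\mathcal Y$ is defined over $\mathbb Q$ and has dimension at most $k$. So any $k+1$ coordinates satisfy a nonzero integer polynomial on $\mathcal Y$, and $\mathsf F$ has transcendence degree at most $k$ over $\mathbb Q$.

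Fix $i\in\{0,\dots,k\}$, put $j=3i$, and let $E_0$ be a maximal subfield of $\mathsf F\cap\mathsf O_j$. It is real closed by $(a)$. Every $x\in\mathsf F\cap\mathsf O_j$ is congruent modulo $\mathfrak m_j$ to an element of $E_0$. Otherwise $x-\alpha$ and $(x-\alpha)^2+\beta^2$ would be units for all $\alpha,\beta\in E_0$, and factoring polynomials over $E_0$ would give $E_0(x)\subseteq\mathsf O_j$, against maximality. Choose $a_0\in E_0^N$ congruent to $a$. The equations of $\mathcal G$ take values in $E_0\cap\mathfrak m_j=\{0\}$ at $a_0$, so $a_0\in\mathcal G$.

For $l=1,2,3$, let $E_l$ be the real closure of $E_{l-1}(\delta_{j+l})$. By $(a)$ and $(b)$, $E_l\subseteq\mathsf O_{j+l}$. The hypothesis on $\mathcal B$ is a first-order sentence, so it holds in every real closed field, and inclusions of such fields preserve first-order statements. Apply it to $a_0$. The threshold for the $l$th parameter can be chosen in $E_{l-1}$, and $\delta_{j+l}$ lies below it by $(b)$. Thus some ball about $a_0$, with a positive radius in $E_3$, misses $\mathcal B(\delta_{j+1},\delta_{j+2},\delta_{j+3})$. This radius is a unit of $\mathsf O_{j+3}$, and $a$ is outside the ball. Hence
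\[
\xi_i:=\norm{a-a_0}\ \in\ (\mathsf F\cap\mathfrak m_{3i})\setminus\mathfrak m_{3i+3}.
\]
The tuple $(\xi_0,\dots,\xi_k)$ is therefore $K$-separated for every $K$. By the estimate in the proof of Lemma~\ref{lem:sep}, no nonzero integer polynomial vanishes at it. So $\mathsf F$ contains $k+1$ algebraically independent elements, a contradiction.
\end{proof}

\begin{algorithm}[A matrix of maximal rank]\label{alg:max}
\emph{Input:} $\Pi$, $k$, $h$ and $K$. Set $\nu_{-1}=1/h$. For $i=0,\dots,k$:
\begin{enumerate}
\item Set $\delta_i=\nu_{i-1}^K$ and $\mu_i=\delta_i^K$.
\item Run Algorithm~\ref{alg:trial} on $(\Pi,\delta_i,\mu_i)$ to obtain $(Y_i,\gamma_i)$.
\item Set $\nu_i=\mu_i^K$ if $\gamma_i=0$, and $\nu_i=\min\{\mu_i^K,\gamma_i\}$ otherwise.
\end{enumerate}
Return $Y_0+\dots+Y_k$.
\end{algorithm}

\begin{proposition}[Correctness of Algorithm~\ref{alg:max}]\label{prop:max}
Let $\mathcal Y$ be a set of projectors onto subspaces of $\Sym^n$, defined by a short formula, with $\dim\mathcal Y\le k\le\mathrm{poly}(n,m)$. There is $K=2^{\mathrm{poly}(n,m)}$ such that, for every $\Pi\in\mathcal Y$, Algorithm~\ref{alg:max} returns a matrix of maximal rank in $L\cap\Sym^n_+$. It uses $\mathrm{poly}(n,m)$ operations and at most $2(k+1)$ calls to $\Oreg$.
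\end{proposition}
\begin{proof}
Let $\mathcal G$ be the algebraic set of all projectors onto subspaces of $\Sym^n$. Let $\mathcal B(\delta,\mu,\nu)$ consist of those $\Pi\in\mathcal G$ for which some run of Algorithm~\ref{alg:trial} on $(\Pi,\delta,\mu)$ ends either with $\gamma\ge\nu$, or with $\gamma=0$ and $Y$ not of maximal rank.

This family has a short existential formula, which does not involve $K$. Indeed, a computation of polynomial length is described by its register equations \cite{BSS}. The matrix $X(\mu)$ is described by \eqref{eq:path}, and $v^*$ by its fixed point equation and its ball. Finally, $Y$ fails to have maximal rank exactly when $Yu=0\ne Y'u$ for some vector $u$ and some $Y'\in L\cap\Sym^n_+$.

Proposition~\ref{prop:trial} supplies the hypothesis of Proposition~\ref{prop:scales}, and the tuple $(\delta_0,\mu_0,\nu_0,\dots,\delta_k,\mu_k,\nu_k)$ built by the algorithm is $K$-separated. So $\Pi\notin\mathcal B(\delta_i,\mu_i,\nu_i)$ for some $i$. Then $\gamma_i<\nu_i$, which by Step~3 forces $\gamma_i=0$. Hence $Y_i$ has maximal rank. All the other summands lie in $L\cap\Sym^n_+$, so the sum has maximal rank too.
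\end{proof}

\section{Completely solving \eqref{D}}\label{sec:comp}
Consider a system $E(\xi)=0$, $M(\xi)\succeq0$, where $E$ and $M$ are affine. Let $E(\xi,t)$ and $M(\xi,t)$ be their homogenizations, and associate with the system the subspace
\begin{equation}\label{eq:hom}
L=\left\{\begin{pmatrix}M(\xi,t)&0\\0&t\end{pmatrix}\ \middle|\ E(\xi,t)=0\right\}.
\end{equation}
The system is feasible exactly when a positive semidefinite element of $L$ of maximal rank has $t>0$. In that case linear algebra recovers a corresponding $(\xi,t)$, and $\xi/t$ is a solution at which $M$ has maximal rank. Below, to \emph{solve} a system means to apply Algorithm~\ref{alg:max} to \eqref{eq:hom}, with $k$ and $h$ as in \eqref{eq:kh}.

We also use double facial reduction \cite[Theorem~16]{LMT}, which states the following. Let \eqref{D} be feasible, and let $\mathcal F$ be the minimal face of $\Sym^n_+$ containing its feasible slacks. Then $\dOpt$ is finite if and only if $\{x\in\mathcal F^*\mid\A x=b\}$ is nonempty. In that case, let $\mathcal F_1$ be the minimal face of the dual cone $\mathcal F^*$ containing this set. Then the problems
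\begin{equation}\label{eq:double}
\inf\{\ip cx\mid\A x=b,\ x\in\mathcal F_1\},\qquad\sup\{\ip by\mid c-\A^*y\in\mathcal F_1^*\}
\end{equation}
both have feasible points in the relative interiors of their cones, and both have value $\dOpt$. In particular, both attain it.

\begin{algorithm}[Completely solving \eqref{D}]\label{alg:comp}
\emph{Input:} $\A,b,c,\epsilon$. Write $s(y)=c-\A^*y$.
\begin{enumerate}
\item Solve $s(y)\succeq0$. If this is infeasible, go to Step~6. Otherwise let $P$ project onto the range of the slack found.
\item Solve $\A x=b$, $PxP\succeq0$. If this is infeasible, return \texttt{Unbounded} and the $y$ from Step~1. Otherwise let $Q$ project onto the range of the matrix $PxP$ found.
\item Solve the following system in $(x,y)$, and set $\theta=\ip by$:
\begin{gather*}
\A x=b,\qquad PxP=QxQ\succeq0,\qquad\ip cx=\ip by,\\
s(y)=Ps(y)P,\qquad Qs(y)Q\succeq0 .
\end{gather*}
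\item Solve $s(y)\succeq0$, $\ip by=\theta$. If this is feasible, return \texttt{Attained}, $\theta$ and $y$.
\item Solve $s(y)\succeq0$, $\ip by\ge\theta-\epsilon$. Return \texttt{Unattained}, $\theta$ and $y$.
\item Solve $x\succeq0$, $\A x=0$, $\ip cx=-1$. If this is feasible, return \texttt{Strongly infeasible}.
\item Solve $s(y)+(\epsilon/n)I\succeq0$. Return \texttt{Weakly infeasible} and $y$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Complete solvability with regular instances]\label{thm:main}
There is a polynomial $q$ such that Algorithm~\ref{alg:comp}, with $K=2^{q(n,m)}$, completely solves every \eqref{D} with real data. If $\dOpt$ is attained, the slack of the returned solution has maximal rank among optimal slacks. The algorithm performs $\mathrm{poly}(n,m)$ operations and submits only regular instances of size $\mathrm{poly}(n)$. It can be implemented with either
\begin{enumerate}[$(i)$]
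\item at most $10(k+1)$ calls to $\Oreg$, or
\item $\mathrm{poly}(n)$ calls to $\Oval$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that every system is solved correctly. In Steps~1 and~2 we have $\mathcal F=\{s\succeq0\mid s=PsP\}$ and $\mathcal F^*=\{x\mid PxP\succeq0\}$. Consequently
\[
\mathcal F_1=\{x\mid PxP=QxQ\succeq0\},\qquad\mathcal F_1^*=\{s\mid s=PsP,\ QsQ\succeq0\}.
\]
So Step~2 detects unboundedness, the solutions in Step~3 are the optimal pairs of \eqref{eq:double}, and $\theta=\dOpt$. Steps~4 and~5 are then correct. The system in Step~6 is feasible exactly when \eqref{D} is strongly infeasible \cite[Proposition~4]{LMT}. If \eqref{D} is weakly infeasible, the system in Step~7 is feasible, and its solutions have $\operatorname{dist}(s(y),\Sym^n_+)\le\epsilon$.

Next we check that Proposition~\ref{prop:max} applies. The correct values of $P$, $Q$ and $\theta$ depend only on the input, and not on $K$ or on the particular solutions found. Each is specified by a short formula. For example, $P$ is the projector whose range equals the range of one feasible slack and contains the ranges of all of them. Thus, in each of the seven steps, the projector onto \eqref{eq:hom} is a semialgebraic function of the input, defined by a short formula on the inputs that reach this step.

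Fix the declared entries, let the others vary, and let $\mathcal Y$ be the set of projectors obtained. It has a short formula, because the declared entries are integers bounded by $h$. Its dimension is at most the number of undeclared entries. The dimension is also at most $(2n+1)^4$, since the matrices in \eqref{eq:hom} have order at most $2n+1$. So $\dim\mathcal Y\le k$. The size bounds of these formulas depend only on $n$ and $m$, so one polynomial $q$ serves all inputs and all steps.

A run solves at most five systems, which proves $(i)$. Item $(ii)$ follows from the last assertions of Lemmas~\ref{lem:aux1} and~\ref{lem:aux2}.
\end{proof}

\subsection{Inexact oracles}
Since every query is regular, every answer depends continuously on the query. This makes the whole algorithm tolerant of small errors.

\begin{theorem}[Complete solvability with an inexact oracle]\label{thm:inexact}
Suppose that $1/\epsilon$ and the entries of $\A,b,c$ are declared integers, and let $\eta>0$. With $\mathrm{poly}(n,m)$ operations and at most ten calls to $\Oinx$, one can determine the status of \eqref{D} exactly, and compute every number in the output of Algorithm~\ref{alg:comp} with error at most $\eta$. This holds whichever approximate solutions the oracle returns.
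\end{theorem}
\begin{proof}
Here $k=0$. The exact run of Algorithm~\ref{alg:comp} on the given input is a fixed list of $\mathrm{poly}(n,m)$ operations and at most ten calls to $\Oreg$. In a \emph{perturbed execution} of this list, the calls are answered by arbitrary $\eta_2$-solutions. Let $\varphi(\eta_1,\eta_2)$ state the following.
\begin{enumerate}[$(a)$]
\item Every nonzero number in the exact run has absolute value greater than $2\eta_1$.
\item In every perturbed execution of an initial segment of the list, each number is within $\eta_1$ of its exact value. If the next instruction is a call, its instance is regular.
\end{enumerate}
Condition $(a)$ holds for small $\eta_1$. For fixed $\eta_1$, condition $(b)$ holds for small $\eta_2$. This follows by induction along the list, from Lemma~\ref{lem:stable} and the continuity of the arithmetic operations. So $\varphi$ holds for $\eta_1\gg\eta_2$.

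The formula $\varphi$ is short. By Lemma~\ref{lem:sep}, there is $K'=2^{\mathrm{poly}(n,m)}$, independent of the input, such that $\varphi$ holds for
\[
\eta_1=\min\{\eta,h^{-K'}\},\qquad\eta_2=\eta_1^{K'}.
\]
Compute these two numbers. Then run Algorithm~\ref{alg:comp} with $\Oinx$ at tolerance $\eta_2$, and let every sign test treat numbers of absolute value at most $\eta_1$ as zero. By $(a)$, $(b)$ and induction, all tests have the same outcomes as in the exact run, no divisor vanishes, and all queries are regular. The output therefore has the correct status and the stated accuracy.
\end{proof}

\begin{remark}
The error in Theorem~\ref{thm:inexact} cannot be removed. The oracle $\Oinx$ may always return rational pairs, while an SDP with integer data can have an irrational optimal value.

For arbitrary real data, exactness is needed only for \eqref{Q2}. Indeed, let $(X,Z)$ be feasible for \eqref{Q1} with $\Delta=0$, with objective value within $\mu^2/(4n)$ of the optimum. Lemma~\ref{lem:aux1} gives $\ip\Delta{X(\mu)-X}\le\mu^2/(4n)$ whenever $\norm\Delta\le1/(4n)$. So $\norm{X-X(\mu)}\le\mu^2$, which is all that Algorithm~\ref{alg:trial} requires.
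\end{remark}

\section{Comparison with other approaches}\label{sec:other}
The outline of Algorithm~\ref{alg:comp}, including double facial reduction, is taken from \cite{LMT}. The difference lies in how a minimal face is found. In \cite{LMT} it is reached through reducing directions, each an exact solution of a possibly degenerate SDP. Here it is read off from a nonsingular zero of \eqref{eq:H}.

Convergence of a log-determinant path to a point of maximal rank is due to \cite{SWW17} in a closely related setting. We pass from one point of the path to an exact solution in finitely many steps. Replacing a singular zero by a nonsingular zero of a larger system is known as deflation. General deflation \cite{LVZ} may double the number of variables at each of many stages, whereas \eqref{eq:H} has polynomial size for every singularity degree. The system of \cite{KNZ} has a similar purpose, but an isolated real solution would not be enough for us: Step~4 of Algorithm~\ref{alg:trial} needs an injective Jacobian. Passing from $L$ to its limit $\hat L$ under a one-parameter group is a device from geometric invariant theory; compare \cite{Kempf}.

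Problem \eqref{Q2} follows the idea of Tarasov and Vyalyi \cite{TV} of simulating squaring by tight semidefinite constraints. Lemma~\ref{lem:sep} is the familiar replacement of infinitesimals by repeated squaring; see \cite{Koi}, and \cite{PK} for doubly exponential bounds in SDP. Proposition~\ref{prop:scales} is a quantitative relative of a theorem of Peterzil and Pillay \cite{PP}, based on work of Dolich \cite{Dol}, on closed and bounded definable sets that contain no point of a smaller model. Its last step is the classical bound on the rank of a valuation by the transcendence degree. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:inexact} are new.

\section{Concluding remarks}\label{sec:conc}
Up to polynomially many arithmetic operations and calls, completely solving an arbitrary SDP is no harder than computing the optimal value of a regular one. For integer data, approximate solutions of ten regular instances already determine the status. We do not know whether $O(n)$ calls to $\Oreg$ and polynomially many operations suffice for all real data, or whether the regular instances can be chosen of order $O(n)$.

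\end{document}
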